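\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{Limits of the equilibrium theorem for max-plus payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Radul proved that Nash min-equilibria in possibility capacities exist when payoffs are evaluated by the max-plus integral. We determine how far the integral can be changed, within the class of continuous normalized integrals that are monotone in the distribution function. The theorem holds for all finite games exactly when the integral is maxitive. For nonexpansive integrals and payoffs in $[0,1]$, the best attainable additive error is within a factor of four of the defect of maxitivity. Among plus-homogeneous integrals, three-player games already single out the max-plus integral, up to a distortion of the capacity. We also show that the mirror statement for the max-plus integral, on max-equilibria in necessity capacities, is false. For payoffs in $[0,1]$ its optimal additive error is $1/3$ for two players and tends to $1/2$ as the number of players grows.
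\end{abstract}

\maketitle

\section{Introduction}

In a game in capacities the players mix their strategies by means of non-additive measures. The mixed strategies are combined by a tensor product, and the outcome is evaluated by a fuzzy integral. Kozhan and Zarichnyi \cite{KZ} studied this model for the Choquet integral, and Hosni and Marchioni \cite{HM} considered mixing by possibility distributions. Equilibria for the closely related idempotent convexity were obtained by Briec and Horvath \cite{BH}.

If all capacities are allowed, existence of equilibria is trivial, because there is a greatest and a smallest capacity. The question has content for minimizing players who use possibility capacities, and for maximizing players who use necessity capacities. In the first case Radul proved existence for the Sugeno integral and the t-normed integrals \cite{R6}, and recently for the max-plus integral \cite[Theorem~3]{R}. In \cite{R6} he also gave a game with Choquet payoff and no equilibrium. He drew the informal conclusion that possibility capacities are better matched with integrals built on the maximum than with those built on the sum. To our knowledge, no necessary condition on the integral has been established, and no bound on the size of the failure is known.

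In this paper we prove a converse of these existence theorems. We consider all integrals that are continuous, reproduce constants and are monotone in the distribution function. For every such integral which is not of the form $\max_t G(t,\nu(\varphi\ge t))$ we construct a finite game without a min-equilibrium (Theorem~\ref{main}). If the integral is nonexpansive and payoffs lie in $[0,1]$, the construction gives a lower bound for approximate equilibria that is optimal up to a factor of four. If the integral commutes with the addition of constants, then three players suffice for a counterexample, unless the integral is the max-plus integral of a distorted capacity (Theorem~\ref{three}). Thus the theorem of \cite{R} characterizes the integral for which it was proved. Finally, we keep the max-plus integral and pass to maximizing players and necessity capacities. Here existence fails. For payoffs in $[0,1]$ we find the optimal error for two players, and its limit for many players (Theorem~\ref{nec}).

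The functionals that appear in the answer are known. They have the form of the smallest universal integrals of Klement, Mesiar and Pap \cite{KMP}. Chambers, Miller, Wang and Wu \cite{CMWW} derived the same form from the axiom that joins in the stochastic order are preserved; the translation-invariant case had been treated by Mao, Wang and Wu \cite{MWW}. In \cite{CMWW,MWW} maxitivity is an assumption. Here it is deduced from the existence of equilibria.

Section 2 fixes the class of integrals. The converse theorem and its quantitative form are proved in Section 3, and the three-player construction is given in Section 4. Necessity capacities are treated in Section 5, and Section 6 contains a summary and open questions.

\section{Capacities and fuzzy integrals: preliminaries}

All spaces of states and of pure strategies are finite and nonempty. In particular, our counterexamples are also counterexamples in the class of compacta used in \cite{R}. We write $\vee$ and $\wedge$ for maximum and minimum, and put $\ln 0=-\infty$.

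A {\it capacity} on $X$ is a monotone function $\nu:2^X\to[0,1]$ with $\nu(\emptyset)=0$ and $\nu(X)=1$. The set of capacities is denoted by $MX$. The subset $\Delta X$ of {\it possibility capacities} is defined by the identity $\nu(A\cup B)=\nu(A)\vee\nu(B)$, and the subset $NX$ of {\it necessity capacities} by $\nu(A\cap B)=\nu(A)\wedge\nu(B)$. The involution $\kappa\nu(A)=1-\nu(X\setminus A)$ interchanges them. A possibility capacity is determined by its density $\nu(x)=\nu(\{x\})$, which has maximum $1$. The Dirac measures $\delta_x$ lie in both classes.

For $B\subset X_1\times X_2$ let $B^x=\{y\mid (x,y)\in B\}$. The tensor product used in \cite{KZ,R} is determined by the rule
\begin{equation}\label{tensor}
(\nu_1\otimes\nu_2)(B)\ge s\iff \nu_1(\{x\mid \nu_2(B^x)\ge s\})\ge s,\qquad s\in[0,1].
\end{equation}
It is iterated for more factors, and we consider no other product. A product of possibility capacities is the possibility capacity with density $\nu_1(x_1)\wedge\dots\wedge\nu_n(x_n)$ (see \cite{R6}).

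For $\varphi:X\to\R$ put $\varphi_t=\{x\mid\varphi(x)\ge t\}$. The max-plus integral \cite{R2} is
$$
\int_X^{\vee+}\varphi\,d\nu=\max\{t+\ln\nu(\varphi_t)\mid t\in\R\}.
$$
For $\nu\in\Delta X$ it equals $\max_x(\varphi(x)+\ln\nu(x))$.

\begin{df}
Let $E$ be $[0,1]$ or $\R$. An {\it integral on $E$} assigns a number $I(\varphi,\nu)\in E$ to every $X$, every $\varphi:X\to E$ and every $\nu\in MX$, in such a way that
\begin{enumerate}
\item[(I1)] $I(\varphi,\nu)\le I(\psi,\mu)$ whenever $\nu(\varphi_t)\le\mu(\psi_t)$ for all $t\in\R$ (the two spaces may differ);
\item[(I2)] the integral of a constant $c$ is $c$;
\item[(I3)] $I$ is continuous on $E^X\times MX$ for each $X$.
\end{enumerate}
It is {\it nonexpansive} if $|I(\varphi,\nu)-I(\psi,\nu)|\le\max|\varphi-\psi|$ for all $\varphi,\psi,\nu$. An integral on $\R$ is {\it plus-homogeneous} if $I(\varphi+c,\nu)=I(\varphi,\nu)+c$ for all $c\in\R$.
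\end{df}

The Choquet and max-plus integrals are plus-homogeneous integrals on $\R$. Their restrictions to $[0,1]$, as well as the Sugeno and Shilkret integrals, are nonexpansive integrals on $[0,1]$.

For $a\le b$ we denote by $I[a,b;s]$ the integral of a function which equals $b$ on a set of capacity $s$ and $a$ elsewhere. By (I1)--(I3) this number is well defined, and it is continuous and nondecreasing in $a,b,s$. Moreover, $I[a,b;0]=a$ and $I[a,b;1]=b$.

\begin{df}
An integral $I$ on $[0,1]$ is {\it maxitive} if
\begin{equation}\label{maxi}
I(\varphi,\nu)=\max\{G(t,\nu(\varphi_t))\mid t\in[0,1]\}
\end{equation}
for a continuous function $G:[0,1]^2\to[0,1]$ which is nondecreasing in both variables and satisfies $G(t,0)=0$ and $G(t,1)=t$.
\end{df}

The maximum in \eqref{maxi} is attained at a value of $\varphi$, and it is equal to $\max_{A\ne\emptyset}G(\min\varphi(A),\nu(A))$. Hence every such $G$ does define an integral, and $G$ is recovered as $G(t,s)=I[0,t;s]$. For $\nu\in\Delta X$ formula \eqref{maxi} reduces to $\max_xG(\varphi(x),\nu(x))$.

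For an arbitrary integral $I$ on $[0,1]$ let $I_\vee$ be the maxitive integral given by $G(t,s)=I[0,t;s]$. Condition (I1) yields $I_\vee\le I$, and $I_\vee$ is the greatest maxitive integral with this property. We call
$$
d(I)=\sup_{\varphi,\nu}\bigl(I(\varphi,\nu)-I_\vee(\varphi,\nu)\bigr)
$$
the {\it defect of maxitivity} of $I$. It vanishes exactly when $I$ is maxitive.

A {\it distortion} is a continuous nondecreasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. If the $\nu_j$ are possibility capacities, then so are the $w\circ\nu_j$, and $w\circ\bigotimes_j\nu_j=\bigotimes_j(w\circ\nu_j)$.

\section{Nash equilibrium in possibility capacities}

Let $I$ be an integral on $E$ and let $u:\prod_{j=1}^nX_j\to E^n$ be a game. For a profile $(\nu_1,\dots,\nu_n)\in\prod_j\Delta X_j$ and $x\in X_i$ put
$$
r_i=I\Bigl(u_i,\bigotimes_j\nu_j\Bigr),\qquad P_i(x)=I\Bigl(u_i(x,\cdot),\bigotimes_{j\ne i}\nu_j\Bigr).
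$$
The profile is an {\it $\e$-min-equilibrium} if no player $i$ can lower $r_i$ by more than $\e$ by choosing another element of $\Delta X_i$. For $\e=0$ we speak of a {\it min-equilibrium}.

\begin{lemma}\label{pure}
If $\nu_i(x)=1$, then $P_i(x)\le r_i$. A profile is an $\e$-min-equilibrium if and only if $r_i\le P_i(x)+\e$ for all $i$ and all $x\in X_i$.
\end{lemma}

\begin{proof}
By (I1), $P_i(x)$ is the payoff of player $i$ after a deviation to $\delta_x$. If $\mu\in\Delta X_i$ and $\mu(x)=1$, then $\delta_x\le\mu$, so by (I1) the payoff from $\mu$ is at least $P_i(x)$. Every $\mu\in\Delta X_i$ has such a point $x$.
\end{proof}

In particular, at a min-equilibrium every strategy of density $1$ minimizes $P_i$, and this minimum equals $r_i$.

We begin with the upper bounds. For $d(I)=0$ the first of them is a routine extension, for finite games, of the existence theorems in \cite{R6,R}. Its proof is the usual argument for an equilibrium in beliefs (compare \cite{Cr} and \cite[Theorem~5]{R}).

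\begin{lemma}\label{upper}
Let $I$ be an integral on $[0,1]$. Every game with payoffs in $[0,1]$ has a $d(I)$-min-equilibrium and a $\frac12$-min-equilibrium.
\end{lemma}

\begin{proof}
Suppose first that $I$ is maxitive. To probability vectors $p_j$ on $X_j$ assign the possibility capacities $\nu_j$ with densities $p_j/\max p_j$. Send $(p_j)$ to the set of all tuples of probability vectors whose $i$-th member is supported on the minimizers of $P_i$. This multimap has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. At this point consider
$$
r_i=\max_xG\bigl(u_i(x),\nu_1(x_1)\wedge\dots\wedge\nu_n(x_n)\bigr).
$$
The terms with $\nu_i(x_i)=0$ vanish, and every other term is at most $P_i(x_i)=\min P_i$. So we have a min-equilibrium. For general $I$ we have $I_\vee\le I\le I_\vee+d(I)$, and hence a min-equilibrium for $I_\vee$ is a $d(I)$-min-equilibrium for $I$.

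For the second claim start with $S_j=X_j$. As long as some player $i$ who has not yet been chosen has a strategy $x$ with $u_i(x,\cdot)\le\frac12$ on $\prod_{j\ne i}S_j$, choose this player and replace $S_i$ by $\{x\}$. At the end let the density of $\nu_j$ be the indicator of $S_j$. By (I1) and (I2), the numbers $r_i$ and $P_i(x)$ are the maxima of the payoff over the corresponding products of the sets $S_j$. So $r_i\le\frac12$ for the chosen players, and $\min P_i>\frac12$ for the others.
\end{proof}

The next lemma is the main construction. Put $G(t,s)=I[0,t;s]$ and
$$
\omega(\eta)=\max\{|G(t,s)-G(t',s)|\mid t,t',s\in[0,1],\ |t-t'|\le\eta\}.
$$
Then $\omega(0)=0$, and $\omega$ is right-continuous by compactness. Taking $s=1$ we see that $\omega(\eta)\ge\eta\wedge1$.

\begin{lemma}\label{key}
Let $I$ be an integral on $[0,1]$ and let $\e\ge0$. Suppose that every $n$-player game with payoffs in $[0,1]$ has an $\e$-min-equilibrium. Then
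$$
I(\varphi,\mu)\le I_\vee(\varphi,\mu)+3\e+\omega(\e)
$$
for every $\mu\in MX$ and every $\varphi:X\to[0,1]$ with at most $n$ values.
\end{lemma}

\begin{proof}
Put $g=I_\vee(\varphi,\mu)$ and suppose that the inequality fails. Choose $\eta>\e$ and $c$ such that
\begin{equation}\label{c}
g+2\e+\omega(\eta)<c<I(\varphi,\mu)-\e.
\end{equation}
Then $\eta<c<1$. Let $b_1,\dots,b_k$ be the values of $\varphi$ that exceed $c$. We have $k\ge1$ since $I(\varphi,\mu)>c$, and $k\le n-1$ since $\min\varphi\le g<c$. For $s_j=\mu(\varphi_{b_j})$ the definition of $I_\vee$ gives $G(b_j,s_j)\le g$.

Consider players $0,1,\dots,k$, where $X_0=\{0,\dots,k\}$ and $X_j=\{0,1\}$ for $j\ge1$. The payoffs are
$$
u_0(x)=\begin{cases}c,&x_0=0,\\ b_j,&x_0=j\ge1,\ x_j=1,\\ 0,&\text{otherwise},\end{cases}
\qquad
u_j(x)=\begin{cases}b_j-\eta,&x_j=1,\\ b_j,&x_j=0,\ x_0=j,\\ 0,&\text{otherwise}.\end{cases}
$$
Adding players with a single strategy changes nothing, so this game has an $\e$-min-equilibrium $(\nu_0,\dots,\nu_k)$. Let $\nu$ be its tensor product. For $j\ge1$ put $p_j=\nu_0(j)$ and $q_j=\nu_j(1)$. Then
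$$
P_0(0)=c,\quad P_0(j)=G(b_j,q_j),\quad P_j(0)=G(b_j,p_j),\quad P_j(1)=b_j-\eta.
$$

We claim that $\nu((u_0)_c)=1$. This is clear if $\nu_0(0)=1$. Otherwise $p_j=1$ for some $j\ge1$. The equality $\nu_j(0)=1$ would give $r_j\ge P_j(0)=b_j>P_j(1)+\e$, which is impossible. Hence $q_j=1$, and the claim follows from $b_j>c$.

Consequently $r_0\ge c$, and for every $j\ge1$ we get
$$
G(b_j,q_j)\ge r_0-\e\ge c-\e>g.
$$
The set $(u_j)_{b_j-\eta}$ has capacity at least $q_j$, so $r_j\ge G(b_j-\eta,q_j)$. Therefore
$$
G(b_j,p_j)\ge r_j-\e\ge G(b_j,q_j)-\omega(\eta)-\e\ge c-2\e-\omega(\eta)>g.
$$
Since $G(b_j,s_j)\le g$, both $p_j$ and $q_j$ exceed $s_j$. Thus $\nu((u_0)_{b_j})\ge p_j\wedge q_j>s_j$.

It follows that $\mu(\varphi_t)\le\nu((u_0)_t)$ for all $t$. For $t\le c$ the right side is $1$. For $t>c$ the set $\varphi_t$ is either empty or equal to $\varphi_{b_j}$ for some $b_j\ge t$. By (I1) we obtain $I(\varphi,\mu)\le r_0\le P_0(0)+\e=c+\e$, contrary to \eqref{c}.
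\end{proof}

Let $\e(I)$ be the infimum of those $\e$ for which every game with payoffs in $[0,1]$, with any number of players, has an $\e$-min-equilibrium.

\begin{theorem}\label{main}
Let $I$ be an integral on $[0,1]$.
\begin{enumerate}
\item Every finite game with payoffs in $[0,1]$ has a min-equilibrium in possibility capacities if and only if $I$ is maxitive.
\item If $I$ is nonexpansive, then $\frac14\,d(I)\le\e(I)\le d(I)\wedge\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{upper} gives sufficiency in (1) and the upper bound in (2). Lemma~\ref{key} with $\e=0$ gives necessity in (1). For nonexpansive $I$ we have $\omega(\e)\le\e$, so the same lemma gives the lower bound in (2).
\end{proof}

\begin{ex}
For the Choquet integral $I(\varphi,\nu)=\int_0^1\nu(\varphi_t)\,dt$ we have $G(t,s)=ts$, so $I_\vee$ is the Shilkret integral. If $I_\vee(\varphi,\nu)=g$, then $\nu(\varphi_t)\le1\wedge(g/t)$, whence $I(\varphi,\nu)-g\le-g\ln g\le1/e$ (with $0\ln0=0$). Step functions approximating $1\wedge\frac1{et}$ from below show that $d(I)=1/e$. Hence $\frac1{4e}\le\e(I)\le\frac1e$, which quantifies the non-existence phenomenon found in \cite{R6}.
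\end{ex}

\section{Three players and the max-plus integral}

Lemma~\ref{key} may use one player for each value of $\varphi$. For plus-homogeneous integrals we shall reduce the number of players to three. The tool is a three-player game in which every max-plus equilibrium gives a prescribed minimal weight to each of arbitrarily many payoff levels.

Fix $h>0$ and $\sigma_1,\dots,\sigma_k\ge h$, and put $\lambda=h/(k+1)$. In the game $\Gamma(\sigma,h)$ each of the three players has the strategies $0,1,\dots,k$. Strategy $0$ always gives payoff $0$ to the player who uses it. For $j\ge1$ put
$$
u_1(j,y,z)=\begin{cases}\sigma_j,&y=j,\\-h,&y\ne j,\end{cases}
\qquad
u_3(x,y,j)=\begin{cases}\sigma_j+2h,&x=j,\\-h,&x\ne j,\end{cases}
$$
$$
u_2(x,j,z)=\begin{cases}\sigma_j+h,&z=j,\\ h-j\lambda,&z\ne j,\ 1\le x<j,\\-j\lambda,&\text{otherwise}.\end{cases}
$$
Note that once a player's own strategy is fixed, that player's payoff takes at most three values.

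\begin{lemma}\label{gadget}
Let $(\nu_1,\nu_2,\nu_3)$ be a min-equilibrium of $\Gamma(\sigma,h)$ for the max-plus integral. Then for every $j\ge1$
$$
\nu_1(j)<1\qquad\text{and}\qquad\nu_1(j)\wedge\nu_2(j)\ge e^{-\sigma_j-2h}.
$$
\end{lemma}

\begin{proof}
For $j\ge1$ put $\alpha_j=-\ln\nu_1(j)$, $\beta_j=-\ln\nu_2(j)$ and $\gamma_j=-\ln\nu_3(j)$. These numbers lie in $[0,\infty]$. We have $P_i(0)=0$ and
\begin{gather*}
P_1(j)=(\sigma_j-\beta_j)\vee(-h),\qquad P_3(j)=(\sigma_j+2h-\alpha_j)\vee(-h),\\
P_2(j)=(\sigma_j+h-\gamma_j)\vee T_j,
\end{gather*}
where
$$
T_j=-j\lambda+\max\{0,h-\alpha_1,\dots,h-\alpha_{j-1}\}>-h.
$$
The inequalities $r_i\le P_i(0)=0$ for $i=1,2,3$ give, respectively,
\begin{equation}\label{cycle}
\alpha_j\vee\beta_j\ge\sigma_j,\qquad\beta_j\vee\gamma_j\ge\sigma_j+h,\qquad\gamma_j\vee\alpha_j\ge\sigma_j+2h.
\end{equation}

Suppose that $\alpha_l=0$ for some $l\ge1$, and put $A=\{j\ge1\mid\alpha_j<h\}$. For $j\in A$ the last inequality in \eqref{cycle} gives $\gamma_j\ge\sigma_j+2h$, so $P_2(j)=T_j$. We show that every minimizer of $P_2$ belongs to $A$.

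For $a=\min A$ we have $P_2(a)=-a\lambda<0$, so $0$ is not a minimizer. Let $j\ge1$ and $j\notin A$. If no element of $A$ exceeds $j$, then $l<j$ and $P_2(j)\ge h-j\lambda>0$. Otherwise let $m$ be the least element of $A$ that exceeds $j$. Then $\alpha_j,\dots,\alpha_{m-1}\ge h$, and therefore
$$
P_2(m)=T_m=T_j-(m-j)\lambda<P_2(j).
$$
In both cases $j$ is not a minimizer.

By Lemma~\ref{pure}, a strategy $j$ with $\nu_2(j)=1$ must now belong to $A$. For this strategy $\alpha_j\vee\beta_j<h\le\sigma_j$, contrary to \eqref{cycle}. Hence $\nu_1(j)<1$ for all $j\ge1$.

It follows that $\nu_1(0)=1$ and $r_1=0$. So for every $j\ge1$ we have $P_1(j)\ge0$, that is, $\beta_j\le\sigma_j$. By \eqref{cycle} this forces $\gamma_j>0$ for every $j\ge1$, so $\nu_3(0)=1$ and $r_3=0$. Then $P_3(j)\ge0$, that is, $\alpha_j\le\sigma_j+2h$.
\end{proof}

\begin{theorem}\label{three}
For a plus-homogeneous integral $I$ on $\R$ the following conditions are equivalent.
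\begin{enumerate}
\item Every finite game has a min-equilibrium in possibility capacities.
\item Every finite three-player game has a min-equilibrium in possibility capacities.
\item There is a distortion $w$ such that $I(\varphi,\nu)=\int_X^{\vee+}\varphi\,d(w\circ\nu)$ for all $X$, all $\varphi:X\to\R$ and all $\nu\in MX$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $a<b$ the formula
$$
I^{a,b}(\varphi,\nu)=\frac{I(a+(b-a)\varphi,\nu)-a}{b-a}
$$
defines an integral on $[0,1]$. The min-equilibria of a game $u$ for $I^{a,b}$ are those of the game $a+(b-a)u$ for $I$. Under (3), each $I^{a,b}$ is maxitive, with $G(t,s)=0\vee\bigl(t+\frac{\ln w(s)}{b-a}\bigr)$. So (3) implies (1), and (1) implies (2).

Assume (2). Define
$$
\ell(s)=\lim_{a\to-\infty}I[a,0;s]\in[-\infty,0],\qquad w(s)=e^{\ell(s)}.
$$
The limit exists by monotonicity. The function $w$ is nondecreasing, $w(0)=0$ and $w(1)=1$. Put $J(\varphi,\nu)=\int_X^{\vee+}\varphi\,d(w\circ\nu)$. If $\varphi(X)\subset[a,b]$, then (I1) gives
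$$
I(\varphi,\nu)\ge\max_{t\in\varphi(X)}I[a,t;\nu(\varphi_t)]=\max_{t\in\varphi(X)}\bigl(t+I[a-t,0;\nu(\varphi_t)]\bigr).
$$
By Lemma~\ref{key}, applied to $I^{a,b}$ with $n=3$ and $\e=0$, equality holds when $\varphi$ has at most three values. Letting $a\to-\infty$ we obtain
\begin{equation}\label{IJ}
J\le I,\quad\text{and}\quad J=I\ \text{ on functions with at most three values.}
\end{equation}
In particular, $e^a\vee w(s)=\exp I[a,0;s]$ is continuous in $s$ for each $a<0$. These functions converge uniformly to $w$ as $a\to-\infty$, so $w$ is a distortion.

It remains to prove $I(\varphi,\mu)\le J(\varphi,\mu)$ for arbitrary $\varphi$ and $\mu$. By plus-homogeneity we may assume $J(\varphi,\mu)=0$. It is then enough to show that $I(\psi,\mu)\le0$ for $\psi=\varphi-4h$ and every $h>0$. This is clear if $\psi\le0$. Otherwise let $t_1,\dots,t_k$ be the positive values of $\psi$, and put $\sigma_j=t_j+h$.

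By (2) the game $\Gamma(\sigma,h)$ has a min-equilibrium $(\nu_1,\nu_2,\nu_3)$ for $I$. Let $\nu$ be its tensor product. By \eqref{IJ}, replacing $I$ by $J$ does not increase the numbers $r_i$ and does not change the numbers $P_i(x)$. So the profile is a min-equilibrium for $J$. In other words, $(w\circ\nu_1,w\circ\nu_2,w\circ\nu_3)$ satisfies the criterion of Lemma~\ref{pure} for the max-plus integral.

Lemma~\ref{gadget} gives $w(\nu_1(j))<1$ for all $j\ge1$. Hence $\nu_1(0)=1$ and $\nu((u_1)_0)=1$. Together with $J(\psi,\mu)=-4h$ the lemma also gives
$$
w(\mu(\psi_{t_j}))\le e^{-t_j-4h}<e^{-\sigma_j-2h}\le w(\nu_1(j)\wedge\nu_2(j)).
$$
Since $w$ is nondecreasing, we conclude that
$$
\mu(\psi_{t_j})<\nu_1(j)\wedge\nu_2(j)\le\nu((u_1)_{t_j}).
$$
Thus $\mu(\psi_t)\le\nu((u_1)_t)$ for all $t$, and (I1) yields $I(\psi,\mu)\le I(u_1,\nu)\le P_1(0)=0$.
\end{proof}

\section{Nash equilibrium in necessity capacities}

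Now the players maximize. A profile in $\prod_jNX_j$ is an {\it $\e$-max-equilibrium} if no player $i$ can raise $r_i=I(u_i,\bigotimes_j\nu_j)$ by more than $\e$ by choosing another element of $NX_i$.

For $\nu_j\in NX_j$ and $\rho\ge0$ let $S_j(\rho)$ be the intersection of all sets of capacity at least $e^{-\rho}$. These sets are nonempty and shrink as $\rho$ grows, and $\nu_j(A)\ge e^{-\rho}$ holds exactly when $A\supset S_j(\rho)$. By \eqref{tensor},
\begin{equation}\label{level}
\Bigl(\bigotimes_j\nu_j\Bigr)(B)\ge e^{-\rho}\iff B\supset S(\rho):=\prod_jS_j(\rho).
\end{equation}
If $\nu_j=\kappa\pi_j$, then $S_j(\rho)=\{x\mid\pi_j(x)>1-e^{-\rho}\}$. Hence $\bigotimes_j\kappa\pi_j=\kappa\bigotimes_j\pi_j$ for possibility capacities $\pi_j$.

For an integral $I$ on $[0,1]$ the formula $I^*(\varphi,\nu)=1-I(1-\varphi,\kappa\nu)$ defines another integral on $[0,1]$. By the preceding identity, $\kappa$ takes the $\e$-max-equilibria of $u$ for $I$ onto the $\e$-min-equilibria of $1-u$ for $I^*$. This gives a game-theoretic counterpart of \cite[Theorem~2]{CMWW}.

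\begin{proposition}\label{both}
Let $I$ be an integral on $[0,1]$. Every finite game with payoffs in $[0,1]$ has both a min-equilibrium in possibility capacities and a max-equilibrium in necessity capacities if and only if $I(\varphi,\nu)=\max_{t\in[0,1]}\bigl(t\wedge w(\nu(\varphi_t))\bigr)$ for some distortion $w$.
\end{proposition}

\begin{proof}
By Theorem~\ref{main} the condition means that $I$ and $I^*$ are both maxitive. In that case $I^*[1-t,1;1-s]=(1-t)\vee I^*[0,1;1-s]$. This says that $I[0,t;s]=t\wedge w(s)$ with $w(s)=I[0,1;s]$, and \eqref{maxi} gives the formula.

Conversely, the formula says that $I$ is the Sugeno integral with respect to $w\circ\nu$, which is maxitive. The Sugeno integral is self-dual, by the standard identity $\max_t(t\wedge\nu(\varphi_t))=\min_t(t\vee\nu(\{\varphi>t\}))$. So $I^*$ has the same form, with the distortion $s\mapsto1-w(1-s)$.
\end{proof}

For the rest of the section payoffs are evaluated by the max-plus integral. It has min-equilibria and is not of the form in Proposition~\ref{both}, so max-equilibria need not exist. Let $e_n$ be the infimum of those $\e$ for which every finite $n$-player game with payoffs in $[0,1]$ has an $\e$-max-equilibrium.

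Put $V_i(\rho)=\max_{x\in X_i}\min\{u_i(x,y)\mid y\in\prod_{j\ne i}S_j(\rho)\}$. By \eqref{level}, the payoff $r_i$ and the best payoff $B_i$ that player $i$ can reach by a deviation are
\begin{equation}\label{pay}
r_i=\max_{\rho\ge0}\bigl(\min u_i(S(\rho))-\rho\bigr),\qquad B_i=\max_{\rho\ge0}\bigl(V_i(\rho)-\rho\bigr).
\end{equation}
The second value is attained by a Dirac measure.

For $x\in X_i$ and $\tau\in[0,\infty]$ let $\nu[x,\tau]$ be the necessity capacity which equals $e^{-\tau}$ on the proper subsets containing $x$, and $0$ on the sets not containing $x$. For this capacity $S_i(\rho)=X_i$ if $\rho<\tau$, and $S_i(\rho)=\{x\}$ if $\rho\ge\tau$. We say that the player {\it commits to $x$ at time $\tau$}.

\begin{lemma}\label{necup}
$e_n\le\frac{n-1}{2n-1}$ for every $n\ge2$.
\end{lemma}

\begin{proof}
Put $\lambda=\frac1{2n-1}$ and $\e=(n-1)\lambda$, so that $1-\lambda-\e=\e$. We proceed in steps $p=0,1,\dots$. At step $p$ we look for an uncommitted player whose maximin payoff exceeds $\e$, when the committed players use their chosen strategies and the other opponents act arbitrarily. If there is such a player, one of them commits to a maximin strategy at time $p\lambda$. If there is none, we stop and give the remaining players $\tau=\infty$.

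A remaining player has $V_i(\rho)\le\e$ for all $\rho$, so $B_i-r_i\le\e$. Suppose that player $i$ commits at step $p\le n-1$, with maximin payoff $V>\e$. Then $r_i\ge V-p\lambda$, and $V_i(\rho)\le V$ for $\rho<(p+1)\lambda$. Hence $B_i\le V\vee(1-(p+1)\lambda)$, and
$$
B_i-r_i\le p\lambda\vee(1-\lambda-V)\le\e.
$$
\end{proof}

For the lower bounds we use a variant of the public goods games on directed networks \cite{PP}. Fix $\theta\in(0,\frac12]$. Each player has a safe strategy $\mathsf s$ and a daring strategy $\mathsf d$. Player $i$ is given a set $C_i$ of pairs $(j,x)$, where $j\ne i$ and $x\in\{\mathsf s,\mathsf d\}$, with at most one pair for each $j$. The safe strategy always pays $\theta$. The daring strategy pays $1$ if player $j$ uses $x$ for some $(j,x)\in C_i$, and $0$ otherwise.

On a two-point set every necessity capacity has the form $\nu[x,\tau]$. So a profile can be written as $\nu_i=\nu[x_i,\tau_i]$, where we take $x_i=\mathsf d$ if $\tau_i=\infty$. Put $m_i=\min\{\tau_j\mid(j,x_j)\in C_i\}$, with $\min\emptyset=\infty$.

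\begin{lemma}\label{times}
Let the profile be an $\e$-max-equilibrium with $\e<\theta$.
\begin{enumerate}
\item If $x_i=\mathsf s$, then $\tau_i\le\e$ and $m_i>\tau_i+1-2\theta$.
\item If $x_i=\mathsf d$, then $m_i<\infty$ and $\tau_i\le m_i+\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The minimum of $u_i(\mathsf d,\cdot)$ on $\prod_{j\ne i}S_j(\rho)$ is $1$ for $\rho\ge m_i$ and $0$ for $\rho<m_i$. So \eqref{pay} gives $B_i=\theta\vee(1-m_i)$ and
$$
r_i\le0\vee(\theta-m_i)\vee c_i,\qquad\text{where}\quad
c_i=\begin{cases}\theta-\tau_i,&x_i=\mathsf s,\\ 1-(\tau_i\vee m_i),&x_i=\mathsf d.\end{cases}
$$
Since $\e<\theta\le\frac12$, the number $B_i-\e$ exceeds both $0$ and $\theta-m_i$. Hence $c_i\ge\theta-\e$ and $c_i\ge1-m_i-\e$. Both statements follow from these two inequalities.
\end{proof}

\begin{theorem}\label{nec}
For max-plus payoff and necessity capacities we have $e_2=\frac13$, and
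$$
\frac12-\frac{1+o(1)}{4\log_2n}\le e_n\le\frac12-\frac1{4n-2}
$$
as $n\to\infty$. In particular, $\lim_{n\to\infty}e_n=\frac12$.
\end{theorem}

\begin{proof}
The upper bounds are given by Lemma~\ref{necup}.

For $n=2$ take $\theta=\frac13$, $C_1=\{(2,\mathsf d)\}$ and $C_2=\{(1,\mathsf s)\}$. Suppose that there is an $\e$-max-equilibrium with $\e<\frac13$, and apply Lemma~\ref{times}. If $x_1=\mathsf d$, then $m_1<\infty$, so $x_2=\mathsf d$. Then $m_2<\infty$, so $x_1=\mathsf s$, a contradiction. Thus $x_1=\mathsf s$ and $m_2=\tau_1\le\e$. This excludes $x_2=\mathsf s$, which would require $m_2>\frac13$. Hence $x_2=\mathsf d$ and $m_1=\tau_2\le\tau_1+\e$. But $m_1>\tau_1+\frac13$, again a contradiction. So $e_2\ge\frac13$.

For large $n$ we use a theorem of Erd\H os \cite{E}: if $\binom nk(1-2^{-k})^{n-k}<1$ and $n>k$, then there is a tournament on $n$ vertices in which, for any $k$ vertices, some other vertex beats all of them. The condition holds for $k=\lfloor\log_2n-3\log_2\log_2n\rfloor$ and all large $n$. Take the vertices as players, and put
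$$
\theta=\frac k{2k+1},\qquad C_i=\{(j,\mathsf s)\mid j\text{ beats }i\}.
$$
Suppose that there is an $\e$-max-equilibrium with $\e<\theta$, and let $A=\{i\mid x_i=\mathsf s\}$. If $i,j\in A$ and $j$ beats $i$, then $\tau_j\ge m_i>\tau_i+\frac1{2k+1}$. Thus the numbers $\tau_i$, $i\in A$, lie in $[0,\theta)$ and differ pairwise by more than $\theta/k$. Therefore $|A|\le k$, and some player $i\notin A$ beats every member of $A$. For this player $x_i=\mathsf d$ and $m_i=\infty$, contrary to Lemma~\ref{times}. Hence $e_n\ge\theta=\frac12-\frac1{4k+2}$.
\end{proof}

Lemma~\ref{upper}, applied to $I^*$, shows that $\frac12$-max-equilibria exist for every integral $I$ on $[0,1]$. So with many players the max-plus integral behaves on necessity capacities as badly as an integral can. Theorem~\ref{nec} also shows that the upper bound in Theorem~\ref{main} is attained.

\begin{ex}
Let $I$ be the max-plus integral on $[0,1]$. Then $I^*$ is nonexpansive and $\e(I^*)=\frac12$. We have
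$$
I^*(\varphi,\nu)=\min_t\bigl(t-\ln(1-\nu(\{\varphi>t\}))\bigr),\qquad I^*[0,t;s]=t\wedge(-\ln(1-s)).
$$
Put $g=(I^*)_\vee(\varphi,\nu)$. Considering the least value of $\varphi$ above $g$, if there is one, we see that $-\ln(1-\nu(\{\varphi>g\}))\le g$. Hence $I^*(\varphi,\nu)\le2g\wedge1$, and so $d(I^*)\le\frac12$. By Theorem~\ref{main}, $\e(I^*)=d(I^*)=\frac12$.
\end{ex}

\section{Conclusion}

For integrals satisfying (I1)--(I3) and the tensor product \eqref{tensor}, maxitivity is exactly the property that makes min-equilibria in possibility capacities exist in all finite games. Up to a distortion of the capacity, plus-homogeneity then leaves only the max-plus integral, while the additional demand for max-equilibria in necessity capacities leaves only the Sugeno integral. For the max-plus integral the latter equilibria fail to exist even approximately. With payoffs in $[0,1]$ the optimal error is $1/3$ for two players, and $1/2$ in the limit of many players.

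We do not know whether the factor $\frac14$ in Theorem~\ref{main} is best possible, or at what rate $e_n$ tends to $\frac12$. The least number of players needed for the counterexamples is also open.

\begin{problem}
Can three players be replaced by two in Theorem~\ref{three}? Does a bounded number of players suffice in Theorem~\ref{main}(1), where plus-homogeneity is not assumed?
\end{problem}

\begin{thebibliography}{99}

\bibitem{BH} W.~Briec, Ch.~Horvath, {\it Nash points, Ky Fan inequality and equilibria of abstract economies in Max-Plus and $\mathbb B$-convexity}, J. Math. Anal. Appl. {\bf 341} (2008), 188--199.

\bibitem{CMWW} C.~P.~Chambers, A.~Miller, R.~Wang, Q.~Wu, {\it Max- and min-stability under first-order stochastic dominance}, arXiv:2403.13138.

\bibitem{Cr} V.~P.~Crawford, {\it Equilibrium without independence}, J. Econom. Theory {\bf 50} (1990), 127--154.

\bibitem{E} P.~Erd\H os, {\it On a problem in graph theory}, Math. Gaz. {\bf 47} (1963), 220--223.

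\bibitem{HM} H.~Hosni, E.~Marchioni, {\it Possibilistic randomisation in strategic-form games}, Internat. J. Approx. Reason. {\bf 114} (2019), 204--225.

\bibitem{KMP} E.~P.~Klement, R.~Mesiar, E.~Pap, {\it A universal integral as common frame for Choquet and Sugeno integral}, IEEE Trans. Fuzzy Systems {\bf 18} (2010), 178--187.

\bibitem{KZ} R.~Kozhan, M.~Zarichnyi, {\it Nash equilibria for games in capacities}, Econom. Theory {\bf 35} (2008), 321--331.

\bibitem{MWW} T.~Mao, R.~Wang, Q.~Wu, {\it Model aggregation for risk evaluation and robust optimization}, arXiv preprint, 2022.

\bibitem{PP} C.~Papadimitriou, B.~Peng, {\it Public goods games in directed networks}, Proceedings of the 22nd ACM Conference on Economics and Computation, 2021.

\bibitem{R6} T.~Radul, {\it Games in possibility capacities with payoff expressed by fuzzy integral}, Fuzzy Sets and Systems {\bf 434} (2022), 185--197.

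\bibitem{R2} T.~Radul, {\it An isomorphism of idempotent monads}, arXiv:2307.12787.

\bibitem{R} T.~Radul, {\it Equilibrium for max-plus payoff}, arXiv:2603.05461.

\end{thebibliography}

\end{document}
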